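# Provable quantum Gaussian processes from every connected group with a large irreducible sector

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Gaussian process (QGP) models the outputs of an unknown unitary by a Gaussian prior derived from the group that contains it. Such priors have so far been justified one group at a time. We prove that, for any connected compact group, every irreducible module of operator space of large enough dimension contains an observable whose process is nearly Gaussian on all input states simultaneously. The required dimension depends only on the accuracy. Hence a sequence of connected groups admits a nontrivial QGP on the whole state space if and only if the dimension of its largest irreducible sector diverges. When the group acting on the module has dimension $\Delta$, a uniformly random observable has expected error $O(\Delta^{-1/160})$. For bounded $\Delta$ we use a special construction, for which we obtain no rate. The processes are scalable, in terms of shot count, whenever the module has polynomial dimension. Examples include linear optics and the three-parameter group of collective spin rotations. The theorem fails without connectedness.

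## I. Introduction

Suppose that a device applies an unknown unitary $U$ and then measures an observable $O$. If we know only that $U$ lies in a group $\mathbb G$, the Haar measure on $\mathbb G$ is the natural prior, but it is hard to condition on data. Jäger et al. [1] proposed to work with the Gaussian process of the same mean and covariance. They call the resulting QGP *provable* when the Haar prior really becomes Gaussian, and *scalable* when polynomially many shots resolve its kernel.

Their toolbox contains four families: unitary and orthogonal groups [2], symplectic groups [3], and matchgates at fixed Majorana degree [1]. Related work treats quantum neural networks [4] and channels [5]. For each of the four groups, the proof computes all moments by Weingarten calculus. Ref. [1] observes that the four kernels share one form and asks how far the framework extends.

Here we answer this question for connected groups, under the strong requirement that one observable serve for all datasets. The only obstruction is that all irreducible sectors have bounded dimension. In particular, the group need not grow: three random Euler angles suffice. The closest precedents are the results of Ref. [1] on random quadratic observables and on sums of disjoint Majorana products, where Gaussianity also comes from the observable.

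Geometrically, we find in every large irreducible representation an orbit all of whose one-dimensional marginals are nearly Gaussian. That *most* marginals are nearly Gaussian is classical [6, 7], and it handles data chosen independently of the observable. Physical data are often not of this kind. In the phase-diagram experiments of Ref. [1], the observable is assembled from terms of the Hamiltonian whose ground states form the dataset. Results on *all* marginals are known for classical groups and symmetric spaces of growing rank [8, 9]. Recent work also treats fixed-degree polynomials on classical groups [10] and randomized representations of symmetric groups [11]. We know of no earlier result for arbitrary representations of connected groups.

## II. Results

### A. Quantum stochastic processes and their Gaussian error

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathbb G$ a closed group of unitaries on it. For Haar-random $U\in\mathbb G$ and Hermitian $O$, consider

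$$f_U(\rho)=\mathrm{Tr}[U\rho U^\dagger O],$$

with mean $\mu(\rho)$ and covariance $\kappa(\rho,\rho')$. Write $\mathcal W$ for the 1-Wasserstein distance between laws, and $Z$ for a standard normal variable.

**Definition.** The *Gaussian error* of $O$ is

$$\mathcal E(O)=\sup_F\ \mathcal W\!\left(\frac{F-\mathbb EF}{\sqrt{\mathrm{Var}\,F}},\,Z\right),$$

where $F$ ranges over all nonconstant finite real combinations $\sum_i a_if_U(\rho_i)$, with arbitrary states $\rho_i$.

By the Cramér–Wold theorem, $\mathcal E\to0$ makes the standardized outputs on any fixed number of states asymptotically jointly normal. The states may depend on $O$ and on the system size.

An *irreducible module* $\mathcal B_\lambda$ is a minimal nonzero real space of Hermitian operators invariant under conjugation by $\mathbb G$. Let $d$ be its dimension, and let $\Delta$ be the dimension of the group of rotations that $\mathbb G$ induces on it. If the module is nontrivial and $O\in\mathcal B_\lambda$, Schur's lemma gives the familiar formulas [1, 12]

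$$\mu=0,\qquad \kappa(\rho,\rho')=\frac{\|O\|_2^2}{d}\,\langle\rho,\rho'\rangle_\lambda. \tag{1}$$

Here $\langle\rho,\rho'\rangle_\lambda$ is the Hilbert–Schmidt product of the projections onto $\mathcal B_\lambda$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. Provable quantum Gaussian processes

**Theorem 1.** *For every $\varepsilon>0$ there is a number $D(\varepsilon)$ with the following property. If $\mathbb G$ is connected and $\mathcal B_\lambda$ is an irreducible module of dimension $d\ge D(\varepsilon)$, then some nonzero $O\in\mathcal B_\lambda$ has $\mathcal E(O)\le\varepsilon$.*

For groups of large dimension, the observable can be picked at random.

**Theorem 2.** *Let $\mathbb G$ be connected, and let $O$ be uniform on the unit sphere of a nontrivial irreducible module. Then, for every $r>0$,*

$$\mathbb E\,\mathcal E(O)\le C\Delta^{-1/160},\qquad \Pr\big[\mathcal E(O)>C\Delta^{-1/160}+r\big]\le2e^{-cdr^2}.$$

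Neither theorem restricts the highest weight of the module or assumes that the group is simple. Theorem 1 leads to a classification.

**Corollary 1.** *Let $\mathbb G_n$ be closed connected groups of unitaries on $\mathcal H_n$. Let $h_n$ be the largest dimension of an irreducible subspace, or sector, of $\mathcal H_n$. There are observables $O_n$, not commuting with $\mathbb G_n$, with $\mathcal E(O_n)\to0$ if and only if $h_n\to\infty$.*

Two examples show what the proofs must overcome.

*Connectedness cannot be dropped.* The real Pauli group $\{\pm X^aZ^b\}$ acts irreducibly on $\mathbb R^{2^m}$. This space is realized as the module of operators $|0\rangle\langle v|+|v\rangle\langle0|$ on $\mathbb C\oplus\mathbb C^{2^m}$. At least a quarter of the group elements $g$ are antisymmetric, so $\langle gv,v\rangle$ has an atom at zero of mass at least $1/4$. Thus $\mathcal E\ge c$ throughout the module, for every $m$.

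*Moments need not converge.* Take a module of $\mathbb{SU}(2)$, any $O$ in it, and $\rho\propto\mathbb 1+O/\|O\|_\infty$. The standardized output exceeds $\sqrt d/2$ for rotation angles below $c/d$, an event of probability at least $cd^{-3}$. Its eighth moment is therefore at least $cd$. Moment matching cannot prove Theorem 1.

### C. Scalability and Bayesian inference

**Proposition 1.** *Let $O$ lie in a nontrivial irreducible module, with $\|O\|_\infty=1$. Then $\max_\rho\kappa(\rho,\rho)\ge1/d$. Given the ability to sample from $\mathbb G$ and measure $O$, any kernel entry can be estimated to root-mean-square error $\delta$ with $O(\delta^{-2})$ shots.*

So the QGPs above are scalable whenever $d\in O(\mathrm{poly}(n))$. As in Ref. [1], we count shots and not gates, and a useful dataset must have non-negligible overlap with the module.

Uniformity over states also covers adaptive protocols, such as Bayesian optimization.

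**Proposition 2.** *A learner who knows $O$ chooses $N$ states adaptively and sees each output with independent $\mathcal N(0,\sigma^2)$ noise. Suppose that every available state has $\kappa(\rho,\rho)\le s^2\sigma^2$. The laws of the transcript under the Haar prior and under the QGP differ in total variation by at most*

$$\big(Ns\,\mathcal E(O)\big)^{1/2}(4+4s^2)^{N/4}.$$

The exact and QGP predictive laws for the last label differ, on average, by at most twice this amount. For fixed $N$ and $s$ they merge as $\mathcal E\to0$.

### D. Applications

The table lists some groups and irreducible modules to which the results apply.

| Unknown transformation | Module | $d$ | $\Delta$ |
|---|---|---|---|
| Collective rotation of $n$ qubits | Spherical tensors of rank $m\le n$ | $2m+1$ | $3$ |
| Independent qubit rotations | Pauli strings with a given support of size $m$ | $3^m$ | $3m$ |
| Linear optics, $n$ photons in $M$ modes | Traceless $m$-body tensors, $m\le n$ | $\binom{M+m-1}{m}^2-\binom{M+m-2}{m-1}^2$ | $M^2-1$ |
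| Number-conserving free fermions | Traceless $m$-body tensors, $m\le n/2$ | $\binom nm^2-\binom n{m-1}^2$ | $n^2-1$ |
| Matchgates, $n\ge3$ | Majorana degree $m<n$ | $\binom{2n}m$ | $n(2n-1)$ |

The first row describes sensing an unknown uniform field. Theorem 1 gives a provable QGP as $m\to\infty$, and it is scalable for every $m\le n$. For a fixed accuracy, the rank $m$ can be chosen independently of $n$.

In the other rows, Theorem 2 applies as soon as $\Delta\to\infty$. For matchgates, it says that a Sachdev–Ye–Kitaev observable gives a QGP on all states, uniformly in the degree $1\le m<n$. The last three rows have dimension polynomial in the number of modes when $m$ is bounded.

## III. Discussion

For connected groups, the existence of a QGP on the whole state space is decided by the size of the largest sector. Every irreducible module of diverging but polynomial dimension supplies a provable and scalable QGP, with the kernel in Eq. (1).

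The results have three limitations. First, they do not certify an observable fixed in advance, and some natural observables fail [1]. Second, they are asymptotic: the exponent in Theorem 2 is not optimized, and we give no estimate of $D(\varepsilon)$. Third, we do not know whether a uniformly random observable works for a fixed group such as $\mathbb{SU}(2)$.

## IV. Methods

### Sketch of the proofs of Theorems 1 and 2

Write a linear combination of outputs as $\langle gv,w\rangle$, where $v$ represents the observable and $w$ the data. For fixed $w$, a random $v$ fails with probability $e^{-c\varepsilon^2d}$. There are $(C/\varepsilon)^d$ relevant choices of $w$, so a union bound does not suffice.

We first control quadratic forms on the orbit of a Gaussian vector, uniformly over all forms (Supp. Info. B). This uses sharp matrix concentration [13], iterated as in Ref. [14]. Connectedness supplies the bound on weight multiplicities that removes the logarithmic losses.

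For Theorem 2 we split $w$ in two, in the spirit of the decompositions surveyed in Ref. [15]. One part lies in a set of small entropy, where the union bound does work. The other part has a gradient spread over many directions of the Lie algebra. It is handled by the Stein method for Laplace eigenfunctions [16].

A group of bounded dimension has too few directions for this argument. There we support $v$ on a lacunary set of eigenspaces of one group element. Powers of that element produce nearly independent phases, as in the work of Salem and Zygmund [17] and Bourgain [18]. The output is then a Gaussian scale mixture, and the quadratic estimate shows that the scale is nearly constant. This two-step design was suggested by explicit Euclidean embeddings [19].

# Supplemental Information

## A. Theory preliminaries

### 1. Notation

Let $V=\mathcal B_\lambda$, with Hilbert–Schmidt product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We extend the product bilinearly to the complexification $V_{\mathbb C}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ a Schatten norm.

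Let $G$ be the image of the connected group $\mathbb G$ in $\mathbb{SO}(V)$. Then $\Delta=\dim G\le d^2$. We freely replace $G$ by a finite cover that is a product of a torus and simply connected simple groups. The symbol $\mathbb E_g$ denotes the Haar average.

The space $V_{\mathbb C}$ equals $W$ or $W\oplus\overline W$ for a complex irreducible $W$. Hence every nonzero invariant subspace of a multiple of $V_{\mathbb C}$ has dimension at least $d/2$.

A symmetric operator on $V$ that commutes with $G$ is scalar, because its eigenspaces are invariant. Therefore

$$\mathbb E_g\langle gv,w\rangle^2=|v|^2|w|^2/d. \tag{A1}$$

Define

$$e(v)=\sup_{|w|=1}\mathcal W(\langle gv,w\rangle,Z).$$

States span the Hermitian operators, so $\mathcal E(O)=e(\sqrt d\,O/|O|)$. By (A1),

$$|e(v)-e(v')|\le|v-v'|/\sqrt d. \tag{A2}$$

In particular, rescaling $v$ to length $\sqrt d$ changes $e(v)$ by at most $\big||v|^2/d-1\big|$.

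From now on $\xi$ is a standard Gaussian vector in $V$. Since $\mathcal E\le2$, we may assume that $d$ is large.

### 2. Gaussian matrices

For $X=\sum_i\xi_iA_i$ with complex coefficient matrices, set

$$\sigma(X)^2=\max\Big\{\Big\|\sum_iA_i^\dagger A_i\Big\|,\Big\|\sum_iA_iA_i^\dagger\Big\|\Big\},\qquad \nu(X)=\sup_{x\in\mathbb C^d,\,|x|=1}\Big\|\sum_ix_iA_i\Big\|_2.$$

Suppose that $X$ has at most $d^3$ rows and columns. The noncommutative Khintchine inequality gives $\mathbb E\|X\|\le C\sigma\sqrt{\log d}$. The inequality of Bandeira, Boedihardjo and van Handel [13] gives

$$\mathbb E\|X\|\le2\sigma+C\sqrt{\sigma\nu}\,\log^{3/4}d.$$

The function $\xi\mapsto\|X\|$ is $\min(\sigma,\nu)$-Lipschitz. With $p=2\lceil\log d\rceil$, Gaussian concentration turns these bounds into

$$(\mathbb E\|X\|^p)^{1/p}\le C\sigma\sqrt{\log d}, \tag{A3}$$

$$(\mathbb E\|X\|^p)^{1/p}\le C\big(\sigma+\nu\log^{3/2}d\big). \tag{A4}$$

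### 3. Weight multiplicities

For a complex irreducible representation $W$, let $\beta(W)$ be the largest dimension of a weight space divided by $\dim W$.

**Lemma 1.** *For every $b\ge1$ there is a constant $C_b$ with the following property. If $G$ is compact and connected, $D=\dim W\ge2$ and $\dim G\le\log^bD$, then $\beta(W)\le C_b\log^{-b}D$.*

*Proof.* We may take $D$ large in terms of $b$. The quantity $\beta$ is multiplicative over the simple factors of $G$.

Each factor that acts nontrivially has $\beta\le1/2$. Indeed, a nonzero weight has a Weyl conjugate different from itself. The zero weight space injects into the sum of the other weight spaces through the simple raising operators.

We are therefore done if at least $2b\log\log D$ factors act nontrivially. Otherwise some simple factor acts through a representation of dimension $e^x$, with $x\ge\sqrt{\log D}$. Its rank satisfies $r\le x^{2b}$. It suffices to show that $\beta$ for this factor decays faster than any power of $x$. Let $t$ be uniform on its maximal torus.

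*Case $r\le x^{1/4}$.* There are $R\le2r^2\le2\sqrt x$ positive roots, and the Weyl group has order at most $2^R$. Weyl's character formula gives

$$|\chi(t)|\le2^R\prod_{\gamma>0}|1-e^\gamma(t)|^{-1}.$$

Put $\eta=2e^{-x/(2R)}$. Each $e^\gamma(t)$ is uniform on the circle. So, except with probability $R\eta$, every $|1-e^\gamma(t)|$ is at least $\eta$, and then $|\chi(t)|\le e^{x/2}$. Hence

$$\beta\le e^{-x}\,\mathbb E_t|\chi(t)|\le4\sqrt x\,e^{-\sqrt x/4}+e^{-x/2}.$$

*Case $r>x^{1/4}$.* The factor is classical, with defining representation $\mathbb C^M$ and $r\le M\le2r+1$. Let $\psi$ be a unit highest weight vector, and put $\phi(h)=\langle\psi|h|\psi\rangle$. If $P_\mu$ projects onto a weight space, then

$$e^{-x}\,\mathrm{Tr}\,P_\mu=\mathbb E_g\langle\psi|g^{-1}P_\mu g|\psi\rangle\le\mathbb E|\phi(h)|,\qquad h=g^{-1}tg.$$

Write the highest weight as $\sum_in_i\omega_i$ in terms of fundamental weights, so that $\phi=\prod_i\phi_i^{n_i}$. Each $|\phi_i(h)|$ is the modulus of a principal minor $\det(P_ihP_i)$, or its square root for a spin representation. Here $P_i$ projects onto $a_i\le M/2$ weight vectors of $\mathbb C^M$. In the unitary case we pass to the complementary minor if needed. In the other cases these vectors span an isotropic space.

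The $i$-th fundamental representation has dimension at most $M^{a_i}$, so

$$\sum_in_ia_i\ge x/\log M.$$

Unitarity of $h$ and the inequality $1-y\le e^{-y}$ give

$$|\det(P_ihP_i)|^2\le\exp\big(-\|(1-P_i)hP_i\|_2^2\big)=\exp\big(-\tfrac12\|[h,P_i]\|_2^2\big).$$

In the unitary case let $H_i=P_i-a_i/M$. In the other cases let $H_i=P_i-P_i'$, where $P_i'$ projects onto the opposite weights. Then $H_i\in\mathrm i\mathfrak g$ and $\|H_i\|_2^2\ge a_i/2$. Also $\|[h,H_i]\|_2\le2\|[h,P_i]\|_2$, since $P_i'$ is the conjugate of $P_i$ by an antiunitary that commutes with the group.

For fixed $t$, the function

$$F(g)=\frac{\|[h,H_i]\|_2}{\|H_i\|_2}=\frac{\|(\mathrm{Ad}_t-1)\mathrm{Ad}_gH_i\|_2}{\|H_i\|_2}$$

is 4-Lipschitz in the Hilbert–Schmidt metric. Its mean square is $\sum_\gamma|1-e^\gamma(t)|^2/\dim\mathfrak g$, where the sum runs over all roots.

The average of this mean square over $t$ is at least $4/3$. It depends on $O(r)$ independent angles, each of which changes it by $O(1/r)$. By the bounded differences inequality, it is at least 1 except with probability $e^{-cr}$.

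On the classical groups, a 1-Lipschitz function deviates from its mean by $y$ with probability at most $2e^{-cMy^2}$ [20]. It follows that $F\ge1/2$ except with probability $Ce^{-cr}$. A union bound over $i$ now gives

$$\beta\le Cr\,e^{-cr}+\exp(-cx/\log M).$$

This suffices because $x^{1/4}<r\le x^{2b}$. ∎

## B. Quadratic forms on a random orbit

Decompose $V_{\mathbb C}^{\otimes2}=\bigoplus_JV_J\otimes\mathbb C^{m_J}$ into isotypic components, with $d_J=\dim V_J$ and projectors $Q_J$.

The multiplicity of an irreducible representation in a product of two others is at most the largest weight multiplicity of either factor [21]. By duality, it is also at most the largest weight multiplicity of the representation itself. Thus

$$m_J\le4\beta(W)\,d,\qquad m_J\le4\beta(V_J)\,d_J. \tag{B1}$$

Let $\Pi$ be an orthogonal projector on $V_{\mathbb C}^{\otimes2}$ that is a convex combination of products $A\otimes A'$ of contractions. Define

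$$Y=\Pi\big(\xi\otimes\xi-\mathbb E\,\xi\otimes\xi\big),\qquad \theta_J=\big\|Q_J\,\mathbb E_g[g^{\otimes2}\Pi (g^{-1})^{\otimes2}]\big\|.$$

**Lemma 2.** *There are functions $K,K'\ge0$ of $\xi$ such that, simultaneously for all matrices $B\in V\otimes V$,*

$$\big(\mathbb E_g|\langle g^{\otimes2}Y,B\rangle|^2\big)^{1/2}\le K\|B\|_2+K'\|B\|_1. \tag{B2}$$

*(a) One can always take $K'=0$ and $\mathbb EK^2\le C\log^2d$.*

*(b) If $\Delta\le\log^{100}d$, one can instead take $\mathbb EK'^2\le Cd^{-1/2}$ and*

$$\mathbb EK^2\le C\max_{d_J\ge\log^5d}\big[\theta_J+\beta(V_J)\big]+\frac C{\log d}.$$

*Proof.* View the components $Y_J$ and $B_J$ as $d_J\times m_J$ matrices. Schur orthogonality gives

$$\mathbb E_g|\langle g^{\otimes2}Y,B\rangle|^2=\sum_J\frac{\|Y_JB_J^\dagger\|_2^2}{d_J}\le\sum_JK_J^2\|B_J\|_2^2,\qquad K_J=\frac{\|Y_J\|}{\sqrt{d_J}}. \tag{B3}$$

*Reduction to flattenings.* By Gaussian decoupling [22, §4.2], the $L^p$ norm of $\|Y_J\|$ is at most $C$ times that of $\|Q_J\Pi(\xi\otimes\xi')\|$, where $\xi'$ is an independent copy of $\xi$.

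The map $Q_J\Pi$ is a tensor with four legs: the inputs $1$ and $2$, the row index $R$, and the column index $S$. Write $[\,\cdot\,|\,\cdot\,]$ for the operator norm of the matrix obtained by splitting the legs in two groups. Set

$$\sigma_*=\max\{[12R|S],\,[R|12S],\,[1R|2S],\,[2R|1S]\},$$

$$\nu_*=\max\{[12|RS],\,[1|2RS],\,[2|1RS]\}.$$

Condition on $\xi'$ and apply (A4) in $\xi$. The parameter $\sigma$ is the larger norm of the flattenings $1R|S$ and $R|1S$, and $\nu$ is the norm of the flattening $1|RS$. All three are Gaussian matrices in $\xi'$. Apply (A4) to the first two and (A3) to the third. Alternatively, use (A3) in both steps. The two routes give

$$(\mathbb E\|Y_J\|^p)^{1/p}\le C\min\{\sigma_*+\nu_*\log^2d,\ \sigma_*\log d\}. \tag{B4}$$

*The flattening norms.* Twirling an operator on $V_J\otimes\mathbb C^{m_J}$ amounts to taking its normalized partial trace over $V_J$. Hence

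$$[12R|S]^2=d_J\theta_J.$$

Contractions applied to legs 1 and 2 separately cannot increase a flattening norm. For the remaining bounds we may therefore take $\Pi=1$. Then $[12|RS]=1$ and $[R|12S]^2=m_J$.

The other four flattenings have one of the groups $1$, $2$, $1S$ or $2S$ on one side. The Gram operator on that side has trace $m_Jd_J$, commutes with $G$, and acts on a multiple of $V_{\mathbb C}$. Its eigenspaces have dimension at least $d/2$, so its norm is at most $2m_Jd_J/d$.

Combining these bounds with (B1) and (B4),

$$(\mathbb EK_J^p)^{2/p}\le C\min\Big\{\theta_J+\beta(V_J)+\big(d_J^{-1}+\beta(W)\big)\log^4d,\ \log^2d\Big\}. \tag{B5}$$

There are at most $d^2$ labels $J$, and $(d^2)^{1/p}\le e$. Taking a maximum over $J$ inside the $L^p$ norm thus costs only a constant. Part (a) follows from (B3) with $K=K_0:=\max_JK_J$.

*Part (b).* Let $K$ be the maximum of $K_J$ over $d_J\ge\log^5d$. Lemma 1 gives $\beta(W)\le C\log^{-5}d$, so (B5) gives the claimed bound on $\mathbb EK^2$.

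Let $Q$ be the sum of the remaining projectors $Q_J$. If the semisimple part of $J$ has highest weight $\sum_in_i\omega_i$, Weyl's dimension formula gives $\prod_i(1+n_i)\le d_J<\log^5d$. So only $O(\log\log d)$ of the $n_i$ are nonzero, and each is below $\log^5d$. The rank is at most $\log^{100}d$, and the central torus acts on $V_{\mathbb C}^{\otimes2}$ by at most three characters.

There are therefore at most $\exp(C(\log\log d)^2)$ such labels. By (B1), $\mathrm{Tr}\,Q\le Cd^{1/4}$.

For unit vectors $x,y\in V$, the eigenspace argument above gives

$$|Q(x\otimes y)|^2\le\|\mathrm{Tr}_2Q\|\le2\,\mathrm{Tr}\,Q/d.$$

Hence $\|QB\|_2\le Cd^{-3/8}\|B\|_1$. Splitting the sum in (B3), we may take $K'=Cd^{-3/8}K_0$. ∎

## C. Groups of large dimension: proof of Theorem 2

Give the Lie algebra $\mathfrak g\subset\mathfrak{so}(V)$ the inner product $\mathrm{Tr}[X^\top X']/d$. Let $X_1,\dots,X_\Delta$ be an orthonormal basis. The symmetric operator $\sum_aX_a^\top X_a$ commutes with $G$ and has trace $\Delta d$, so it equals $\Delta\cdot\mathbb 1$.

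For $u\in V$, define

$$(\Gamma_u)_{ab}=\frac{\langle X_au,X_bu\rangle}\Delta,\qquad \|u\|_{\mathfrak g}=\|\Gamma_u\|^{1/2}.$$

Then $\Gamma_u\ge0$ and $\mathrm{Tr}\,\Gamma_u=|u|^2$. Moreover $\|u\|_{\mathfrak g}=\max_{z\in\mathcal D}\langle u,z\rangle$, where $\mathcal D$ is the convex hull of the vectors $Xy/\sqrt\Delta$ with $X\in\mathfrak g$ and $y\in V$ of unit norm.

Set $\eta=\Delta^{-1/20}$ and $\delta=\Delta^{-3/80}$. For $\alpha\in\mathbb R$, write

$$f_w(g)=\langle g\xi,w\rangle,\qquad R_\alpha(w)=\mathbb E_ge^{\mathrm i\alpha f_w}-e^{-\alpha^2|w|^2/2}.$$

**Step 1: splitting the data.** Given a unit vector $w$, let $s$ be its nearest point in $\eta^{-1}\mathcal D$, and let $u=w-s$. Then $\langle u,z\rangle\le\langle u,s\rangle$ for all $z\in\eta^{-1}\mathcal D$.

Taking $z=0$ gives $\langle u,s\rangle\ge0$, and hence $|u|,|s|\le1$. Maximizing over $z$ gives $\|u\|_{\mathfrak g}\le\eta$. In particular, $s$ lies in the deterministic set

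$$\mathcal K=\{s\in\eta^{-1}\mathcal D:|s|\le1\}.$$

**Step 2: the part of small entropy.** The variable $\langle X_a\xi,X_b\xi\rangle$ has mean $d\,\delta_{ab}$ and variance at most $2\|X_a^\top X_b\|_2^2$. Since $\sum_{a,b}\|X_a^\top X_b\|_2^2=\Delta^2d$, we get

$$\mathbb E\|\xi\|_{\mathfrak g}^4\le\mathbb E\|\Gamma_\xi\|_2^2\le d^2/\Delta+2d\le3d^2/\sqrt\Delta.$$

The Gaussian width of $\mathcal K$ is thus at most $C\sqrt d\,\Delta^{-1/8}/\eta=C\sqrt d\,\delta^2$. By Sudakov's inequality [23], $\mathcal K$ has a $\delta$-net of size at most $e^{Cd\delta^2}$.

For fixed $s\in\mathcal K$, the variable $R_\alpha(s)$ has mean zero. By (A1) it is $|\alpha|/\sqrt d$-Lipschitz in $\xi$, and $|\alpha|(1+|\xi|/\sqrt d)$-Lipschitz in $s$. Gaussian concentration on the net gives

$$\mathbb E\sup_{s\in\mathcal K}|R_\alpha(s)|\le C|\alpha|(\delta+d^{-1/2})\le C|\alpha|\delta. \tag{C1}$$

**Step 3: adding the other part.** Let $\partial_aF(g)=\frac d{d\tau}F(e^{\tau X_a}g)\big|_{\tau=0}$. Then $\partial_af_u=-f_{X_au}$ and $\sum_a\partial_a^2f_u=-\Delta f_u$.

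Put $w_\tau=s+\tau u$ for $\tau\in[0,1]$, so that $|w_\tau|\le1$. Integration by parts on $G$ yields

$$\frac d{d\tau}\mathbb E_ge^{\mathrm i\alpha f_{w_\tau}}=\mathrm i\alpha\,\mathbb E_g\big[f_ue^{\mathrm i\alpha f_{w_\tau}}\big]=-\alpha^2\,\mathbb E_g\big[\langle g\xi\otimes g\xi,B\rangle\,e^{\mathrm i\alpha f_{w_\tau}}\big],$$

where $B=\Delta^{-1}\sum_aX_au\otimes X_aw_\tau$. This matrix satisfies

$$\mathrm{Tr}\,B=\langle u,w_\tau\rangle\ge0,\qquad\|B\|_1\le1,\qquad\|B\|_2^2=\mathrm{Tr}[\Gamma_u\Gamma_{w_\tau}]\le\eta^2.$$

Apply Lemma 2 with $\Pi=1$, for which $\langle g^{\otimes2}Y,B\rangle=\langle g\xi\otimes g\xi,B\rangle-\mathrm{Tr}\,B$. We obtain

$$\Big|\frac d{d\tau}R_\alpha(w_\tau)+\alpha^2\langle u,w_\tau\rangle R_\alpha(w_\tau)\Big|\le\alpha^2(K\eta+K').$$

The damping coefficient is nonnegative, so integration gives

$$|R_\alpha(w)|\le|R_\alpha(s)|+\alpha^2(K\eta+K').$$

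Use Lemma 2(b) if $\Delta\le\log^{100}d$, and Lemma 2(a) otherwise. In both cases $\mathbb EK\le C\Delta^{1/100}$ and $\mathbb EK'\le Cd^{-1/4}$. Together with (C1), this gives

$$\mathbb E\sup_{|w|=1}|R_\alpha(w)|\le C(|\alpha|+\alpha^2)\,\delta. \tag{C2}$$

**Step 4: from characteristic functions to laws.** Esseen's smoothing inequality bounds the Kolmogorov distance between $f_w$ and $Z$ by

$$C\int_{-T}^T\frac{|R_\alpha(w)|}{|\alpha|}\,d\alpha+\frac CT.$$

Take $T=\Delta^{1/80}$. By (C2), the supremum of this distance over unit $w$ has expectation at most $C\Delta^{-1/80}$.

The distance $\mathcal W$ is the $L^1$ distance between distribution functions. The interval $[-L,L]$ contributes at most $2L$ times the Kolmogorov distance. By (A1), its complement contributes at most $(1+|\xi|^2/d)/L$. With $L=\Delta^{1/160}$ we get

$$\mathbb E\,e(\xi)\le C\Delta^{-1/160}.$$

Rescaling $\xi$ to length $\sqrt d$ costs at most $C/\sqrt d$ in expectation, which proves the first claim. By (A2), $\mathcal E$ is 1-Lipschitz on the unit sphere. Concentration on the sphere [23] proves the second. ∎

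## D. Groups of bounded dimension: proof of Theorem 1

We need a decay estimate for twirls. Its first part is due to Ragozin [24].

**Lemma 3.** *Fix a compact connected simple Lie group $H$ and elements $x,y\in H$. Let $\pi$ and $\pi'$ range over its irreducible unitary representations.*

*(a) If $x$ is not central, then $\|\mathbb E_g\pi(gxg^{-1})\|\to0$ as $\dim\pi\to\infty$.*

*(b) If none of $x$, $y$ and $xy^{-1}$ is central, then $\|\mathbb E_g\,\pi(gxg^{-1})\otimes\pi'(gyg^{-1})\|\to0$ as $\dim\pi\cdot\dim\pi'\to\infty$.*

*Proof.* For (b), put $F(g)=(gxg^{-1},gyg^{-1})$. The derivative of $F(ge^{\tau X})F(g)^{-1}$ at $\tau=0$ is

$$\big(\mathrm{Ad}_g(1-\mathrm{Ad}_x)X,\ \mathrm{Ad}_g(1-\mathrm{Ad}_y)X\big).$$

As $g$ and $X$ vary, these vectors span a submodule of $\mathfrak h\oplus\mathfrak h$ under the diagonal adjoint action.

Suppose that this submodule is proper. The adjoint representation is absolutely irreducible, so $1-\mathrm{Ad}_y=a(1-\mathrm{Ad}_x)$ for some real $a\ne0$. For an eigenvalue $\zeta\ne1$ of $\mathrm{Ad}_x$, we then have $|1-a(1-\zeta)|=1$. This forces $a=1$, so $xy^{-1}$ is central, a contradiction.

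Hence, for some $l$, the analytic map

$$(g_1,g_1',\dots,g_l,g_l')\mapsto\prod_{i=1}^lF(g_i)F(g_i')^{-1}$$

is a submersion at a point with all $g_i=g_i'$. Its domain is connected, so it is a submersion almost everywhere. It therefore sends Haar measure to an absolutely continuous measure on $H\times H$.

The Fourier coefficient of this measure at $\pi\otimes\pi'$ is $(TT^\dagger)^l$, where $T$ is the operator in the statement. The Riemann–Lebesgue lemma gives $\|T\|\to0$. Part (a) follows from the same argument with one copy of $H$. ∎

**Proof of Theorem 1.** Fix $\varepsilon$. Theorem 2 settles the case in which $\Delta$ exceeds some $\Delta_0(\varepsilon)$. Only finitely many products of a torus and simply connected simple groups have smaller dimension.

It therefore suffices to fix one such group $G$ and an integer $k$, and to find observables with

$$\mathcal E\le Ck^{-1/4}+o(1)\qquad\text{as }d\to\infty.$$

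Below, $o(1)$ may depend on $G$ and $k$, but is uniform over modules of dimension $d$.

**Step 1: nearly independent phases.** Let $A=\{1,L,\dots,L^{k-1}\}$. Choose a prime $q>2L^k$ larger than the order of the center of every simple factor, and put $\omega=e^{2\pi\mathrm i/q}$.

For $j$ uniform in $\mathbb Z_q$, the vector $(\omega^{aj})_{a\in A}$ converges in law, as $L\to\infty$, to $k$ independent uniform phases. Indeed, any fixed nontrivial integer combination of the elements of $A$ is eventually nonzero modulo $q$. Fix $L$ and $q$ so that the two vectors can be coupled at expected Euclidean distance at most $1/k$. The sets $A$ and $-A$ are disjoint modulo $q$.

**Step 2: the observable.** Choose $t\in G$ that is trivial in the central torus and has order $q$ in each simple factor. For $j\ne0$ in $\mathbb Z_q$, no simple component of $t^j$ is central. Let $P_a=q^{-1}\sum_j\omega^{-aj}t^j$ be the spectral projectors of $t$ on $V_{\mathbb C}$. Define

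$$v=\sqrt{\frac q{2k}}\sum_{a\in A}(P_a+P_{-a})\,\xi\ \in V.$$

For a unit vector $w$, put $z_a(g)=\sqrt{q/k}\,\langle gP_a\xi,w\rangle$. Then

$$\langle gt^jv,w\rangle=\sqrt2\,\mathrm{Re}\sum_{a\in A}\omega^{aj}z_a(g). \tag{D1}$$

**Step 3: the amplitudes.** We claim that every $A'\subseteq A$ satisfies

$$\mathbb E\sup_{|w|=1}\mathbb E_g\Big(\sum_{a\in A'}|z_a|^2-\frac{|A'|}k\Big)^2\le\frac{C|A'|}{k^2}+o(1). \tag{D2}$$

Let $T_{j,j'}=\mathbb E_g[gt^jg^{-1}\otimes gt^{j'}g^{-1}]$, acting on $V_{\mathbb C}^{\otimes2}$. On each product of two irreducible summands of $V_{\mathbb C}$, this operator is a tensor product of contractions, one for each simple factor. At least one factor acts in large dimension. Lemma 3 therefore gives

$$\|T_{j,j'}\|=o(1)\quad(j\ne j'),\qquad\max_{d_J\ge\log^5d}\|Q_JT_{j,j}\|=o(1)\quad(j\ne0). \tag{D3}$$

The first estimate uses part (b), or part (a) when one index is zero. The second uses part (a) on $V_J$.

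Consider first the mean over $\xi$:

$$\mathbb E|z_a(g)|^2=\frac1k\sum_j\omega^{-aj}\langle w,gt^jg^{-1}w\rangle.$$

For $j\ne0$, we have $j\neq-j$, and so

$$\mathbb E_g\langle w,gt^jg^{-1}w\rangle^2=\langle w^{\otimes2},T_{j,-j}w^{\otimes2}\rangle=o(1).$$

Thus $\mathbb E|z_a|^2=1/k+o(1)$ in $L^2(G)$, uniformly in $w$.

For the fluctuations, use the projector

$$\Pi=\sum_{a\in A'}P_a\otimes P_{-a}=\frac1q\sum_j\Big(t^j\sum_{a\in A'}P_a\Big)\otimes t^j.$$

The second expression shows that Lemma 2 applies. Since $\overline{P_a\xi}=P_{-a}\xi$,

$$\sum_{a\in A'}\big(|z_a|^2-\mathbb E|z_a|^2\big)=\frac qk\,\langle g^{\otimes2}Y,w\otimes w\rangle.$$

The twirl of $\Pi$ equals

$$\frac1{q^2}\sum_{a\in A'}\sum_{j,j'}\omega^{-a(j-j')}\,T_{j,j'}.$$

By (D3), only the term $j=j'=0$ survives when $d_J\ge\log^5d$. So $\theta_J\le|A'|/q^2+o(1)$ for these $J$. Since $G$ is fixed, Lemma 1 also gives $\beta(V_J)=o(1)$ for them. Lemma 2(b), with $B=w\otimes w$, now proves (D2).

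**Step 4: conclusion.** Let $s(g)^2=\sum_{a\in A}|z_a(g)|^2$. For fixed $g$, replacing the phases in (D1) by independent ones costs at most $\sqrt2\,s/k$ in $\mathcal W$.

For independent centered variables $\zeta_a$ of total variance $s^2$, the Wasserstein form of the Berry–Esseen theorem [25] reads

$$\mathcal W\Big(\sum_a\zeta_a,\,sZ\Big)\le\frac C{s^2}\sum_a\mathbb E|\zeta_a|^3.$$

In our case the right side is at most $C\max_a|z_a|$. Also $\mathcal W(sZ,Z)\le|s^2-1|$.

The element $gt^j$ is Haar distributed, and $\mathcal W$ is convex under mixtures. Hence

$$e(v)\le C\sup_{|w|=1}\mathbb E_g\Big[\frac sk+\Big(\sum_a|z_a|^4\Big)^{1/4}+|s^2-1|\Big].$$

Take the expectation over $\xi$. By (D2) with $A'=A$, the first and third terms contribute at most $Ck^{-1/2}+o(1)$. By (D2) with singletons, $\mathbb E\sup_w\mathbb E_g|z_a|^4\le Ck^{-2}+o(1)$. The second term therefore contributes at most $Ck^{-1/4}+o(1)$.

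Finally, (A1) and (D1) give $|v|^2/d=\mathbb E_gs^2$. Rescaling $v$ to length $\sqrt d$ thus costs a further $Ck^{-1/2}+o(1)$ in expectation. Some realization of $v$ has the required error. ∎

## E. Proofs of the consequences

**Proof of Corollary 1.** Let a sector have highest weight $\Lambda$ and dimension $h_n$. Its operator space contains the representation of highest weight $\Lambda+\Lambda^*$, where $\Lambda^*$ is the highest weight of the dual. By Weyl's formula, this representation has dimension at least $h_n$. So some irreducible module has $d\ge h_n$, and Theorem 1 applies when $h_n\to\infty$.

Conversely, every irreducible module has $d\le2h_n^2$. An observable that does not commute with the group has a nonzero projection $O_\lambda$ onto some nontrivial irreducible module. Choose states and coefficients with $\sum_ia_i\rho_i=O_\lambda$.

The resulting variable $F$ is centered. By (A1), it is bounded by $\sqrt d$ times its standard deviation. Testing against the 1-Lipschitz function $(|x|-\sqrt2\,h_n)_+$ gives

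$$\mathcal E(O_n)\ge\mathbb E\big(|Z|-\sqrt2\,h_n\big)_+.$$

The right side tends to zero only if $h_n\to\infty$. ∎

**Proof of Proposition 1.** Let $\rho$ be an eigenstate of $O$ with eigenvalue $\pm1$. By Eq. (1) and Cauchy–Schwarz,

$$\kappa(\rho,\rho)\ge\mathrm{Tr}[O\rho]^2/d=1/d.$$

To estimate $\kappa(\rho,\rho')$, use random features [26]. Draw a Haar-random $U$, apply it to one copy of each state, measure $O$ on both, and multiply the outcomes. The product lies in $[-1,1]$ and has mean $\kappa(\rho,\rho')$. Average $\lceil\delta^{-2}\rceil$ independent repetitions. ∎

**Proof of Proposition 2.** Rescale so that $\sigma=1$, and condition on the learner's internal randomness. Let $p$ and $q$ be the densities of the label vector $y\in\mathbb R^N$ under the Haar prior and under the QGP.

A value of $y$ determines all the queried states. At that value, each density equals the density of the nonadaptive experiment with those states.

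At frequency $\alpha\in\mathbb R^N$, the characteristic functions of the two noiseless output vectors differ by at most $\mathcal E(O)\,s\sum_j|\alpha_j|$. Fourier inversion gives

$$|p(y)-q(y)|\le(2\pi)^{-N/2}Ns\,\mathcal E(O).$$

Under $q$, the standardized prediction residuals $z_1,\dots,z_N$ are independent standard normals. Each predictive variance is at most $1+s^2$, so

$$q(y)\ge\big(2\pi(1+s^2)\big)^{-N/2}e^{-|z|^2/2}.$$

The total variation distance is therefore

$$\mathbb E_q(1-p/q)_+\le\mathbb E_q\sqrt{|p-q|/q}\le\big(Ns\,\mathcal E(O)\big)^{1/2}(1+s^2)^{N/4}\,\mathbb Ee^{|z|^2/4}.$$

The last expectation equals $2^{N/2}$, which gives the stated bound. ∎
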